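\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbf R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\M}{\mathcal M}
\newcommand{\z}{\mathbf z}
\newcommand{\X}{\mathbf X}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{\bf A Ridge-Function Lower Bound for Scalar Stochastic Recursive Control
with Mixed Delay and Lipschitz Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad Stochastic recursive control problems with mixed delay are often studied under the assumption that the value function depends on the history only through the current state $x$ and a moving average $x_1$. We determine how restrictive this is for a scalar state and globally Lipschitz data. If the value function is within $\eps$ of some function of $(t,x,x_1)$, uniformly over all times and all continuous histories, then at each time it is within $10\eps$ of a ridge function $w(x+\theta x_1)+\mu x_1$. Moreover, whatever the drift, diffusion and generator are, $\eps$ is at least one eighth of the distance from the terminal cost to the ridge functions. This lower bound is optimal up to the factor $8$. When $\eps=0$ and the data are also $C^1$, we show that the third adjoint process vanishes automatically along optimal controls, and we prove the superdifferential inclusion in $x_1$ left unresolved by Meng and Shi. A smooth example with nondegenerate noise shows that the lower bound fails in every state dimension $n\ge2$.

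\vspace{2mm}
\noindent{\bf Keywords:}\quad Stochastic recursive optimal control, mixed delay, finite dimensional reduction, lower bound, ridge function, adjoint process

\vspace{2mm}
\noindent{\bf Mathematics Subject Classification:}\quad 93E20, 60H10, 34K50, 49L20

\section{Introduction}

The state of a controlled system with delay is a segment of its path, so its value function is defined on an infinite dimensional space. In a system with mixed delay, the coefficients involve the current value $x$, an exponentially weighted moving average $x_1$ and a pointwise delayed value $x_2$. Much of the theory of such systems concerns the case in which the value function depends on $(t,x,x_1)$ alone.

One line of work uses dynamic programming. Larssen and Risebro \cite{LR03} related the solvability of the finite dimensional HJB equation to a system of first order equations for the coefficients, and Shi, Xu and Zhang \cite{SXZ15} extended this to recursive costs. Bauer and Rieder \cite{BR05} removed the delay by a change of variables. These criteria concern drifts that are affine in $x_2$ and diffusions that do not contain $x_2$. The coefficient of $x_2$ in the HJB equation then gives a first order equation for a smooth value function. When that equation has constant coefficients, it leads to the variable $x+\theta x_1$ familiar from explicit solutions \cite{EOS00,CPY11}. For distributed delays, Federico and Tankov \cite{FT15} gave sufficient conditions for finite dimensional representations and upper bounds for approximate ones.

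A second line uses the maximum principle. \O ksendal and Sulem \cite{OS01} introduced three adjoint equations and required the third adjoint process $p_3$ to vanish. Meng and Shi \cite{MS19}, following Zhou \cite{Zhou91}, connected the two approaches for nonsmooth value functions. They allow general coefficients with bounded derivatives, and assume both that $V=V(t,x,x_1)$ and that $p_3\equiv0$. They prove that the normalized first adjoint process belongs to $D_x^{1,+}V$. Their Remark 4.2 notes that the argument does not give the corresponding inclusion in $x_1$.

The coefficients in \cite{MS19} may depend nonlinearly on $x_2$, the diffusion may be delayed, controlled and degenerate, and $V$ may have kinks. One might therefore expect the framework to contain value functions that are truly functions of two variables, at least approximately. We show that it does not. Let $\eps$ be the uniform distance from $V$ to the functions of $(t,x,x_1)$. Our results are the following.

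\begin{itemize}
\item For a scalar state and globally Lipschitz data, each $V(t,\cdot)$ is within $10\eps$ of a function $w(x+\theta x_1)+\mu x_1$, with an explicit bound on $\theta$ (Theorem \ref{main}). This determines, up to a factor $8$, the least error that any such coefficients can achieve for a given terminal cost (Corollary \ref{cor}).
\item If in addition $\eps=0$ and the data are $C^1$, the assumption $p_3\equiv0$ is redundant, the inclusion in $x_1$ holds, and the second adjoint process is determined by the first and the forward one (Theorem \ref{adj}).
\item In every dimension $n\ge2$ there is a smooth Lipschitz problem with $\eps=0$ whose value function is strictly concave in all $2n$ variables (Theorem \ref{ex}).
\end{itemize}

We know of no earlier lower bound of this kind, nor of a proof of the case $\eps=0$ without structural assumptions on the coefficients. The proof inserts short, tall pulses into the oldest part of the history and studies the cone of motions that they produce. Limits of fast inputs are a classical device in impulsive control \cite{BR88}. The form of the conclusion is that of the stability theorem of Hyers and Ulam \cite{HU52} for convex functions.

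Section 2 collects preliminary facts. Section 3 states the problem and analyzes the pulses. Section 4 proves the lower bound, Section 5 treats the adjoint variables, and Section 6 gives the examples. Section 7 contains concluding remarks.

\section{Preliminary Results}

Fix $T,\delta>0$ and $\lambda\in\R$. Let $W$ be a $d$-dimensional Brownian motion, and let $\{\mathcal F^s_t\}_{t\ge s}$ be the augmented filtration of $W(\cdot)-W(s)$. We write $\|\cdot\|_2$ for the norm of $L^2(\Omega)$, and $\|\cdot\|$ for the supremum norm of $\mathcal C=C([-\delta,0];\R)$. For $\varphi\in\mathcal C$ put
\[
\Pi\varphi=\Big(\varphi(0),\int_{-\delta}^0e^{\lambda r}\varphi(r)dr\Big).
\]
For $A\in\R^2$, let $\varphi_A$ be the affine function with $\Pi\varphi_A=A$. It depends linearly on $A$. Constants $C$ may change from line to line.

On a short interval, a backward stochastic differential equation (BSDE) is close to an expectation.

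\begin{lemma}\label{short}
Let $h\le T$, and let $\tau$ be an $\{\mathcal F^s_t\}$-stopping time with values in $[s,s+h]$. Let $(Y,Z)$ be a square integrable adapted solution of $-dY=G\,dr-Z\,dW$ on $[s,\tau]$, where $|G|\le L(|Y|+|Z|)+\Xi$ for a random variable $\Xi\in L^2(\Omega)$. Then
\[
|Y(s)-\E Y(\tau)|\le C(L,T)\sqrt h\,\big(\|Y(\tau)\|_2+\|\Xi\|_2\big).
\]
\end{lemma}

\begin{proof}
It\^o's formula for $e^{\alpha r}|Y(r)|^2$, with $\alpha$ large, gives
$\E\int_s^\tau(|Y|^2+|Z|^2)dr\le C(\|Y(\tau)\|_2^2+\|\Xi\|_2^2)$.
Now apply the Cauchy--Schwarz inequality to $Y(s)-\E Y(\tau)=\E\int_s^\tau G\,dr$.
\end{proof}

We also use the standard existence, stability, comparison and differentiability theorems for Lipschitz BSDEs \cite{EPQ97}, and the following form of Lyapunov's convexity theorem \cite[Theorem 5.5]{Rudin}.

\begin{lemma}\label{lyap}
If $I$ is an interval, $G\in L^1(I;\R^j)$ and $\alpha\in[0,1]$, then $\int_EG=\alpha\int_IG$ for some Borel set $E\subset I$.
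\end{lemma}

\section{Problem Statement and the Frozen System}

Let $U$ be a nonempty Borel subset of a Euclidean space. A control on $[s,T]$ is an $\{\mathcal F^s_t\}$-progressively measurable process with values in $U$. For $\varphi\in\mathcal C$ consider
\begin{equation}\label{sys}
\left\{\begin{aligned}
dX&=b(r,X,X_1,X_2,u)dr+\sigma(r,X,X_1,X_2,u)dW,& X_s&=\varphi,\\
-dY&=f(r,X,X_1,X_2,Y,Z,u)dr-Z\,dW,& Y(T)&=\phi(X(T),X_1(T)).
\end{aligned}\right.
\end{equation}
Here a time subscript denotes the segment $X_r=X(r+\cdot)\in\mathcal C$, while
\[
\X(r)=(X(r),X_1(r))=\Pi X_r,\qquad X_2(r)=X(r-\delta).
\]
Thus $dX_1=(X-\lambda X_1-e^{-\lambda\delta}X_2)dr$. The cost and the value function are
\[
J(s,\varphi;u)=-Y(s),\qquad V(s,\varphi)=\inf_uJ(s,\varphi;u).
\]
We impose the following assumption, which is implied by (H1) and (H2) of \cite{MS19}.

\medskip
\noindent{\bf (H)} The functions $b,\sigma,f,\phi$ are Borel. Uniformly in $(r,u)$, they are globally Lipschitz in $(x,x_1,x_2,y,z)$ and bounded at the origin.
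\medskip

Fix $K\ge0$ such that $Ke^{-\lambda\delta}$ is a Lipschitz constant of $b$ in $x_2$. Define the \emph{reduction error} and the class of \emph{ridge functions} by
\begin{align*}
\eps&=\inf_{v:[0,T]\times\R^2\to\R}\ \sup_{t\in[0,T],\,\varphi\in\mathcal C}|V(t,\varphi)-v(t,\Pi\varphi)|\in[0,\infty],\\
\mathcal R_K&=\big\{w(x+\theta x_1)+\mu x_1:\ w\text{ Lipschitz},\ |\theta|\le K,\ \mu\in\R\big\}.
\end{align*}
The standing assumption of \cite{MS19} is $\eps=0$. In general,
\begin{equation}\label{fibre}
|V(t,\varphi)-V(t,\varphi')|\le2\eps\quad\text{whenever }\Pi\varphi=\Pi\varphi'.
\end{equation}

For a stopping time $\tau\in[s,T]$, let $\mathcal E^{\varphi,u}_{s,\tau}[\Xi]$ be the value of $-Y(s)$ when the backward equation in \eqref{sys} is solved on $[s,\tau]$ with $Y(\tau)=-\Xi$. The next lemma is the dynamic programming principle of \cite{Peng92,CW12}. We recall the argument, since it needs no regularity of the coefficients in time.

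\begin{lemma}\label{dpp}
Under {\bf (H)}, the following hold.
\begin{enumerate}
\item[(a)] $J$ and $V$ are Lipschitz and of linear growth in $\varphi$, uniformly in $s$ and $u$.
\item[(b)] $V(s,\varphi)\le\mathcal E^{\varphi,u}_{s,\tau}[V(\tau,X_\tau)]\le J(s,\varphi;u)$ for every $u$ and $\tau$.
\item[(c)] $|V(s,\varphi)-V(t,\varphi)|\le C(1+\|\varphi\|)|t-s|^{1/2}+C\varpi_\varphi(|t-s|)$, where $\varpi_\varphi$ is the modulus of continuity of $\varphi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from Gronwall's inequality and the stability of BSDEs.

For (b), first let $\tau$ take finitely many values. Conditionally on $\mathcal F^s_r$, the restriction of $u$ to $[r,T]$ is a control, and its cost from $(r,X_r)$ is $-Y(r)$. Hence $-Y(\tau)\ge V(\tau,X_\tau)$, and comparison gives the second inequality. Next partition $\mathcal C$ into countably many Borel sets of diameter at most $\eta$. By (a), for each value $r$ of $\tau$ and each of these sets, some control on $[r,T]$ is $C\eta$-optimal throughout the set. Switch to these controls at time $\tau$ and let $\eta\to0$. This gives the first inequality.

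In particular, $V(s,\varphi)=\inf_u\mathcal E^{\varphi,u}_{s,t}[V(t,X_t)]$ for $s\le t$. Part (c) follows from this, (a), Lemma \ref{short} and
$\E\|X_t-\varphi\|\le C(1+\|\varphi\|)\sqrt{t-s}+\varpi_\varphi(t-s)$.
So $V$ is continuous, and (b) extends to every $\tau$ by approximation from above.
\end{proof}

For the rest of this section assume {\bf (H)} and $\eps<\infty$. Fix $t\in(0,T]$ and put
\[
g(A)=V(t,\varphi_A),\qquad A\in\R^2.
\]
This function is Lipschitz. Let $0<h<\min\{t,\delta,1\}$ and $s=t-h$. By \eqref{fibre} and Lemma \ref{dpp}(c),
\begin{equation}\label{near}
|V(r,\varphi)-g(\Pi\varphi)|\le2\eps+C\sqrt{t-r}\,(1+|\Pi\varphi|),\qquad r\in[s,t],\ \varphi\in\mathcal C.
\end{equation}

For $\xi\in\R$ define the frozen coefficients
\begin{align*}
b_0(r,\xi,u)&=b(r,0,0,-e^{\lambda\delta}\xi,u)-b(r,0,0,0,u),\\
\sigma_0(r,\xi,u)&=\sigma(r,0,0,-e^{\lambda\delta}\xi,u)-\sigma(r,0,0,0,u),\\
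\ell_0(r,\xi,u)&=-f(r,0,0,-e^{\lambda\delta}\xi,0,0,u)+f(r,0,0,0,0,0,u).
\end{align*}
They satisfy $|b_0|\le K|\xi|$ and $|\sigma_0|+|\ell_0|\le C|\xi|$. An \emph{input} is a bounded deterministic Borel function $\xi$ on $[s,t]$. An input and a control determine the \emph{frozen system}
\[
M(r)=\int_s^r\sigma_0\,dW,\quad
\zeta(r)=(\zeta_1(r),\zeta_2(r))=\Big(\int_s^rb_0+M(r),\ \int_s^r\xi\Big),\quad
\Gamma(r)=\int_s^r\ell_0 .
\]
These processes do not depend on a starting point. From now on, stopping times take values in $[s,t]$. The function $g$ satisfies the dynamic programming principle of the frozen system up to an error $4\eps$, however large the input is.

\begin{lemma}\label{frozen}
There is a constant $C$, independent of $h$, with the following property. Let $A\in\R^2$, let $\xi$ be an input, and write $\mathcal N=1+|A|+\|\xi\|_{L^1}+\|M(\tau)\|_2$. For every control and every $\tau$,
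\begin{equation}\label{sub}
\E[g(A+\zeta(\tau))+\Gamma(\tau)]\ge g(A)-4\eps-C\sqrt h\,\mathcal N.
\end{equation}
There is also a control, depending on $A$ and $\xi$, such that for every $\tau$,
\begin{equation}\label{super}
\E[g(A+\zeta(\tau))+\Gamma(\tau)]\le g(A)+4\eps+C\sqrt h\,\mathcal N.
\end{equation}
\end{lemma}

\begin{proof}
Changing $\xi$ by at most $\sqrt h$ in $L^2(s,t)$ changes $\zeta(\tau)$, $M(\tau)$ and $\Gamma(\tau)$ by at most $C\sqrt h$ in $L^2(\Omega)$, uniformly in $u$ and $\tau$. So we may assume that $\xi$ is continuous. Since $h<\delta$, we can choose $\varphi\in\mathcal C$ with
\begin{equation}\label{pulse}
\Pi\varphi=A,\qquad \varphi(r-s-\delta)=-e^{\lambda\delta}\xi(r)\quad(s\le r\le t).
\end{equation}
Start \eqref{sys} from $(s,\varphi)$. On $[s,t]$ we have $X_2=-e^{\lambda\delta}\xi$ and $dX_1=(X-\lambda X_1+\xi)dr$. Hence $\X-A-\zeta$ starts from $0$, and its drift and diffusion coefficients are bounded by $C(1+|\X|)$. The inequalities of Doob and Gronwall give
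\begin{equation}\label{track}
\Big\|\sup_{r\le\tau}(|\zeta|+|\Gamma|+|\X|)\Big\|_2\le C\mathcal N,\qquad
\Big\|\sup_{r\le\tau}|\X-A-\zeta|\Big\|_2\le C\sqrt h\,\mathcal N .
\end{equation}
Let $(Y,Z)$ solve the backward equation with $Y(\tau)=-V(\tau,X_\tau)$. The process $Y-\Gamma$ has generator $f+\ell_0$, and
\[
|f+\ell_0|\le C(|Y-\Gamma|+|Z|)+C(1+|\X|+|\Gamma|).
\]
By \eqref{near}, its terminal value has norm at most $C\mathcal N$. Lemma \ref{short}, \eqref{near} and \eqref{track} now give
\[
\Big|\mathcal E^{\varphi,u}_{s,\tau}[V(\tau,X_\tau)]-\E[g(A+\zeta(\tau))+\Gamma(\tau)]\Big|\le2\eps+C\sqrt h\,\mathcal N .
\]
The same bound holds for $|V(s,\varphi)-g(A)|$. Both claims follow from Lemma \ref{dpp}(b), the second with any control satisfying $J(s,\varphi;u)\le V(s,\varphi)+\sqrt h$.
\end{proof}

The next estimate remains useful when $M$ is too large for Lemma \ref{frozen} to apply.

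\begin{lemma}\label{two}
Put $D_k(x,x_1)=g(x,x_1+k)-g(x,x_1)$. For all real $x,x_1,k,m$,
\[
D_k(x,x_1)\le\sup_{x'\in\R}D_k(x',x_1+m)+8\eps.
\]
\end{lemma}

\begin{proof}
Take $\xi\equiv m/h$. Choose $\varphi$ and $\varphi'$ as in \eqref{pulse} for the points $(x,x_1)$ and $(x,x_1+k)$. Drive both systems with one control that is $\sqrt h$-optimal for $(s,\varphi)$. Their delayed values agree on $[s,t]$, so
\[
\Big\|\sup_{r\le t}|\X'-\X-(0,k)|\Big\|_2\le C|k|\sqrt h .
\]
By \eqref{near}, $V(t,X'_t)-V(t,X_t)$ is bounded in $L^2(\Omega)$ as $h\to0$. Use Lemma \ref{dpp}(b), and apply Lemma \ref{short} to the difference of the two backward equations. This yields
\[
V(s,\varphi')-V(s,\varphi)\le\E[V(t,X_t')-V(t,X_t)]+O(\sqrt h).
\]
By \eqref{near} again, $D_k(x,x_1)\le\E D_k(\X(t))+8\eps+O(\sqrt h)$. Finally, \eqref{track} gives $\|\sup_{r\le t}|\X|\|_2=O(h^{-1/2})$. Therefore
$X_1(t)-x_1-m=\int_s^t(X-\lambda X_1)dr\to0$ in $L^2(\Omega)$.
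Since $D_k$ is Lipschitz, the claim follows.
\end{proof}

We now record the motions that can be produced in arbitrarily short time. Put
\[
\z_0(r,\xi,u)=\big(\tfrac12|\sigma_0|^2,\ b_0,\ \xi,\ \ell_0\big)\in\R^4 .
\]
This vector vanishes when $\xi=0$. Let $\M^\pm_h$ be the set of all vectors
\[
\z=(a,\beta,m,\ell)=\int_{t-h}^t\z_0(r,\xi(r),u(r))dr,
\]
where $\xi$ is an input with $\pm\xi\ge0$ and $u$ is a deterministic control. These sets shrink as $h$ decreases. Define
\[
\M^\pm=\bigcap_{h>0}\overline{\M^\pm_h},\qquad \M=\M^++\M^-,\qquad \mathbf e=(1,0,0,0).
\]
Each sample path of a random control is a deterministic control. So, path by path, the integral of $\z_0$ over any Borel subset of $\{\pm\xi\ge0\}$ belongs to $\M_h^\pm$.

\begin{lemma}\label{cone}
Fix a sign and $N>0$.
\begin{enumerate}
\item[(a)] $\M^\pm$ is a closed convex cone. On it $a\ge0$, $\pm m\ge0$, $|\beta|\le K|m|$ and $|\ell|\le C|m|$.
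\item[(b)] If $\mathbf e\notin\M^\pm$, then $\M_h^\pm\cap\{|m|\le N\}$ is bounded for small $h$.
\item[(c)] Let $\Lambda$ be a linear functional that is nonnegative on $\M^\pm$. If $\Lambda(\mathbf e)>0$ or $\mathbf e\notin\M^\pm$, then
$\inf\{\Lambda(\z):\z\in\M_h^\pm,\ |m|\le N\}\to0$ as $h\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The inequalities in (a) already hold on $\M_h^\pm$. Switching the input off outside a set given by Lemma \ref{lyap} shows that $\alpha\M_h^\pm\subset\M_h^\pm$ for $\alpha\in[0,1]$. Let $\z,\z'\in\M^\pm$. We can approximate $\z$ on $[t-h,t]$ with an input that vanishes on some interval $[t-h',t]$, and then approximate $\z'$ on $[t-h',t]$. This concatenation shows that $\z+\z'\in\M^\pm$, and (a) follows.

If (b) fails, there are $h_j\to0$ and $\z_j\in\M_{h_j}^\pm$ with $|m_j|\le N$ and $a_j\to\infty$. Then $\z_j/a_j\in\M^\pm_{h_j}$ for large $j$, and $\z_j/a_j\to\mathbf e$. So $\mathbf e\in\M^\pm$.

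If (c) fails, there are $h_j\to0$ and $\z_j\in\M_{h_j}^\pm$ with $|m_j|\le N$ and $\sup_j\Lambda(\z_j)<0$. Under either hypothesis this sequence is bounded. A cluster point belongs to $\M^\pm$, and $\Lambda$ is negative there, a contradiction.
\end{proof}

\begin{lemma}\label{move}
Let $\z=(a,\beta,m,\ell)\in\M$, and let $B$ be a scalar Brownian motion. Then
\begin{equation}\label{gauss}
\E g\big(x+\beta+\sqrt{2a}B(1),x_1+m\big)+\ell\ge g(x,x_1)-4\eps .
\end{equation}
If $m=0$, $\beta\ne0$ and $(x'-x)/\beta>0$, then also
\begin{equation}\label{hit}
g(x',x_1)+\ell\,(x'-x)/\beta\ge g(x,x_1)-4\eps .
\end{equation}
\end{lemma}

\begin{proof}
Write $\z=\z^++\z^-$ with $\z^\pm\in\M^\pm$. By concatenation, there are inputs and deterministic controls, with $h\to0$, such that $\int\z_0\to\z$ and $\|\xi\|_{L^1}\to|m^+|+|m^-|$. Then $M(t)$ is centered Gaussian with variance tending to $2a$. Inequality \eqref{sub} with $\tau=t$ gives \eqref{gauss}.

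If $a=0$, then \eqref{hit} is \eqref{gauss} for a multiple of $\z$. Let $a>0$ and fix $S>0$. On $[t-1/j,t]$ concatenate $j$ such approximations of $S\z/j$, each accurate to $j^{-2}$ and with $\int|\xi|=O(1/j)$. The total mass $\|\xi\|_{L^1}$ stays bounded. Let $\z_j(r)$ be the running integral of $\z_0$, and write its first coordinate as $aS_j(r)$. The clock $S_j$ is continuous and nondecreasing, and each coordinate of $\z_j$ varies by $O(1/j)$ on each piece. Hence
\[
\sup_r|\z_j(r)-S_j(r)\z|\to0,\qquad S_j(t)\to S .
\]
The martingale $M$ has the law of $\sqrt{2a}B(S_j(\cdot))$. Apply \eqref{sub} at the first time $x+\beta S_j+M$ reaches $x'$, or at $t$ if it does not. Letting $j\to\infty$, we get
\[
\E\Big[g\big(x+\beta(\varsigma\wedge S)+\sqrt{2a}B(\varsigma\wedge S),x_1\big)+\ell\cdot(\varsigma\wedge S)\Big]\ge g(x,x_1)-4\eps,
\]
where $\varsigma$ is the first time $r$ at which $x+\beta r+\sqrt{2a}B(r)=x'$. Since $\E\varsigma=(x'-x)/\beta<\infty$, we have $B(\varsigma\wedge S)\to B(\varsigma)$ in $L^2(\Omega)$ as $S\to\infty$. This proves \eqref{hit}.
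\end{proof}

Call $(\theta,\mu)$ a \emph{free direction} if
\[
(0,-\theta,1,-\mu)\in\M^+\quad\text{and}\quad(0,\theta,-1,\mu)\in\M^-.
\]
Define the concave functions
\[
F_\pm(p)=\inf\{\beta p+\ell:\ (a,\beta,\pm1,\ell)\in\M^\pm\}\in(-\infty,+\infty].
\]
The last lemma says that, in the absence of a free direction, an oscillating input makes it very costly to stay in a bounded interval.

\begin{lemma}\label{escape}
Suppose that there is no free direction and that $F_++F_-\ge0$ in a neighbourhood of $p_0$. Let $\rho>0$ and $0<\nu\le1$. There are inputs $\xi_h$, with $\|\xi_h\|_{L^1}$ independent of $h$ and $|\zeta_2|\le\nu$, such that for all small $h$,
\begin{equation}\label{esc}
\E[p_0\zeta_1(\tau)+\Gamma(\tau)]\ge\nu^{-1}\PP(\tau=t)-\nu
\end{equation}
for every control and every $\tau$ with $|\zeta_1|\le\rho$ on $[s,\tau]$.
\end{lemma}

\begin{proof}
Choose $\kappa>0$ such that $F_++F_-\ge0$ at $p_0-\kappa$ and $p_0+\kappa$. Choose $\theta,\mu$ such that $-F_+(p)\le\theta p+\mu\le F_-(p)$ at these two points. By homogeneity and Lemma \ref{cone}(a), both points satisfy $\beta p+m(\theta p+\mu)+\ell\ge0$ on $\M^+\cup\M^-$. Equivalently,
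\[
\Lambda(\z):=p_0(\beta+\theta m)+\mu m+\ell\ge\kappa|\beta+\theta m|\quad\text{on }\M^+\cup\M^-.
\]
On these cones, $a+\Lambda(\z)$ can vanish only if $\z=m(0,-\theta,1,-\mu)$. Since $(\theta,\mu)$ is not free, there is a sign $\iota$ such that $a+\Lambda>0$ on $\M^\iota\cap\{|m|=1\}$. The part of this set with $a\le1$ is compact. Hence $a+\Lambda\ge c_0|m|$ on $\M^\iota$ for some $c_0>0$.

Choose $\eta\in(0,1/2]$ with $4\rho\eta\le\kappa$ and $6\rho^2\eta\le\nu$, and put
\[
\Phi(\z)=\Lambda(\z)+\eta a-\tfrac\kappa2|\beta+\theta m| .
\]
On both cones $\Phi\ge\eta(a+\Lambda)$. Thus $\Phi\ge0$ on both, and $\Phi\ge\eta c_0|m|$ on $\M^\iota$. Also, $\Phi$ is the minimum of two linear functionals, each positive at $\mathbf e$.

Choose $\nu'\in(0,\nu]$ with $|\theta|\nu'\le\rho$ and $|p_0\theta+\mu|\nu'\le\nu/3$, and then an integer $j$ with $\eta c_0j\nu'\ge1/\nu$. Divide $[s,t]$ into $2j$ equal intervals, and let $\xi_h=\pm2j\nu'/h$ alternately on them. Then $|\zeta_2|\le\nu'$, and the positive and negative parts of $\xi_h$ each have integral $j\nu'$.

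For each sample path, split $[s,\tau]$ into four sets according to the sign of $\xi_h$ and the sign of $b_0+\theta\xi_h$. On each set $\Phi(\z_0)$ is a linear function of $\z_0$. Lemma \ref{cone}(c) gives, uniformly over paths and controls,
\[
\int_s^\tau\Phi(\z_0)dr\ge\eta c_0\int_s^\tau(\iota\xi_h)^+dr-o(1)\ge\nu^{-1}\mathbf 1_{\{\tau=t\}}-o(1).
\]
Put $\tilde\zeta=\zeta_1+\theta\zeta_2$, so that $|\tilde\zeta|\le2\rho$ on $[s,\tau]$. By It\^o's formula, the process $p_0\tilde\zeta+\mu\zeta_2+\Gamma+\frac\eta2\tilde\zeta^2$ has drift
\[
\Lambda(\z_0)+\tfrac\eta2|\sigma_0|^2+\eta\tilde\zeta\,(b_0+\theta\xi_h)\ge\Phi(\z_0)
\]
on $[s,\tau]$. There it differs from $p_0\zeta_1+\Gamma$ by at most $2\nu/3$. Taking expectations proves \eqref{esc}.
\end{proof}

For the inputs and stopping times of Lemma \ref{escape}, $|M(\tau)|\le\rho+K\|\xi_h\|_{L^1}$. So for fixed $A$, $\rho$ and $\nu$, the terms $C\sqrt h\,\mathcal N$ in Lemma \ref{frozen} tend to zero with $h$.

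\section{Lower Bound for the Reduction Error}

We can now prove the main result.

\begin{theorem}\label{main}
Let the state be scalar, let {\bf (H)} hold, and let $\eps<\infty$. For each $t\in[0,T]$ there is $R_t\in\mathcal R_K$ such that
\[
\sup_{A\in\R^2}|V(t,\varphi_A)-R_t(A)|\le8\eps,\qquad
\sup_{\varphi\in\mathcal C}|V(t,\varphi)-R_t(\Pi\varphi)|\le10\eps .
\]
In particular, if $V$ depends only on $(t,x,x_1)$, then
\begin{equation}\label{ridge}
V(t,x,x_1)=w\big(t,x+\theta(t)x_1\big)+\mu(t)x_1,\qquad|\theta(t)|\le K.
\end{equation}
\end{theorem}

\begin{proof}
First let $t>0$, and keep the notation of Section 3. Steps 1--5 find $\theta\in[-K,K]$ and $\mu\in\R$ such that
\[
\Delta_k(x,x_1):=g(x-\theta k,x_1+k)-g(x,x_1)-\mu k
\]
satisfies
\begin{equation}\label{goal}
|\Delta_k(x,x_1)|\le16\eps\quad\text{for all }x,x_1,k.
\end{equation}
Since $\Delta_k(x,x_1)=-\Delta_{-k}(x-\theta k,x_1+k)$, a one-sided bound for all $x,x_1,k$ is enough.

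\medskip
\emph{Step 1. The case of a free direction.}

If $(\theta,\mu)$ is free, then $|\theta|\le K$ and $k(0,-\theta,1,-\mu)\in\M$ for every $k$. Inequality \eqref{gauss} gives $\Delta_k\ge-4\eps$. In Steps 2--5 we assume that there is no free direction.

\medskip
\emph{Step 2. Approximate concavity in $x$.}

We claim that no chord of $g(\cdot,x_1)$ passes more than $4\eps$ above the graph. Otherwise there are $x_1$, $x_-<x_0<x_+$, a slope $p_0$ and $\alpha>0$ with
\[
g(x_\pm,x_1)-g(x_0,x_1)-p_0(x_\pm-x_0)=4\eps+\alpha .
\]
For $p$ near $p_0$, both left-hand sides still exceed $4\eps$ when $p_0$ is replaced by $p$.

Let $\z=(a,\beta,0,\ell)\in\M$. If $\beta>0$, then \eqref{hit} from $x_-$ to $x_0$ gives
\[
\ell(x_0-x_-)/\beta\ge g(x_-,x_1)-g(x_0,x_1)-4\eps>p(x_--x_0),
\]
so $\beta p+\ell>0$. If $\beta<0$, the same follows by starting from $x_+$. If $\beta=0$, then \eqref{gauss} for $S\z$ gives $S\ell\ge-4\eps-C\sqrt{aS}$ for all $S>0$, so $\ell\ge0$. Hence $F_++F_-\ge0$ near $p_0$.

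Take the inputs of Lemma \ref{escape} with $\rho=x_+-x_-$, and the control of \eqref{super} for $A=(x_0,x_1)$. Let $\tau$ be the exit time of $x_0+\zeta_1$ from $(x_-,x_+)$, capped at $t$. The variable
\[
g(A+\zeta(\tau))-g(A)-p_0\zeta_1(\tau)
\]
is at least $4\eps+\alpha-C\nu$ on $\{\tau<t\}$, and at least $-C$ everywhere. Here $C$ does not depend on $\nu$ or $h$. Adding \eqref{esc}, we obtain
\[
\E[g(A+\zeta(\tau))+\Gamma(\tau)]-g(A)\ge\min\{4\eps+\alpha-C\nu,\ \nu^{-1}-C\}-\nu .
\]
For small $\nu$ the right-hand side exceeds $4\eps+\alpha/2$. This contradicts \eqref{super} as $h\to0$, and the claim is proved.

Let $\hat g(\cdot,x_1)$ be the concave envelope of $g(\cdot,x_1)$, that is, the supremum of its chords. Then
\begin{equation}\label{env}
g\le\hat g\le g+4\eps .
\end{equation}
The function $\hat g$ is Lipschitz on $\R^2$, being a supremum of convex combinations of translates of $g$. Its asymptotic slopes $p_\pm=\lim_{x\to\pm\infty}\hat g(x,x_1)/x$ therefore do not depend on $x_1$. By concavity, $p_+\le p_-$ and
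\begin{equation}\label{far}
\hat g(x+\beta,x_1)-\hat g(x,x_1)\to p_\pm\beta\quad\text{as }x\to\pm\infty,
\end{equation}
locally uniformly in $\beta$.

\medskip
\emph{Step 3. The case $p_+=p_-$.}

Here $\hat g=p_+x+\chi(x_1)$ with $\chi$ Lipschitz. Lemma \ref{two} and \eqref{env} give
\[
D_k(x,x_1)\le\chi(x_1+m+k)-\chi(x_1+m)+12\eps\quad\text{for all }m.
\]
Choose $S_j\to\infty$ such that $\chi(S_j)/S_j$ converges, and call the limit $\mu$. Averaging over $m\in[0,S_j]$, we find
\[
D_k(x,x_1)\le\frac1{S_j}\int_0^k\big[\chi(x_1+S_j+r)-\chi(x_1+r)\big]dr+12\eps\longrightarrow\mu k+12\eps .
\]
Thus \eqref{goal} holds with $\theta=0$.

\medskip
\emph{Step 4. The case $p_+<p_-$: estimate for large $|x|$.}

Now $g(x,0)\le C+\frac12(p_++p_-)x-c_1|x|$ for some $c_1>0$. So \eqref{gauss} fails for $\z=a\mathbf e$ with $a$ large, and hence $\mathbf e\notin\M^+\cup\M^-$. By Lemma \ref{cone}(b), applied to the inputs $\pm1/h$, both cones contain vectors with $|m|=1$. Therefore $F_+$ and $F_-$ are finite and $K$-Lipschitz. Jensen's inequality in \eqref{gauss} gives
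\begin{equation}\label{jensen}
g(x,x_1)\le\hat g(x+\beta,x_1+m)+\ell+4\eps,\qquad(a,\beta,m,\ell)\in\M .
\end{equation}

We show that
\begin{equation}\label{zero}
F_+(p)+F_-(p)=0\quad\text{for }p\in\{p_+,p_-\}.
\end{equation}
Let $\z\in\M$ have $m=0$. Apply \eqref{jensen} to $S\z$, and use \eqref{env} and \eqref{far}. This gives $S(\beta p+\ell)\ge-8\eps$ for all $S>0$. Hence $F_+(p)+F_-(p)\ge0$.

For the converse, fix $N>0$. Let $\xi=2N/h$ on the first half of $[s,t]$ and $\xi=-2N/h$ on the second half, so that $\zeta_2(t)=0$. By Lemma \ref{cone}(b), $\|M(t)\|_2+\|\zeta_1(t)\|_2\le C_N$ for all controls and all small $h$. By \eqref{far}, the Lipschitz property of $\hat g$ and uniform integrability, we can fix $x$ such that
\[
\E|\hat g(x+\Xi,0)-\hat g(x,0)-p\,\Xi|\le1\quad\text{whenever }\|\Xi\|_2\le C_N .
\]
Take the control of \eqref{super} for $A=(x,0)$, and let $\tau=t$. With \eqref{env} we get
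\[
\E[p\zeta_1(t)+\Gamma(t)]\le8\eps+1+o(1).
\]
The left-hand side equals $\E\int_s^t(pb_0+\ell_0)dr$. Apply Lemma \ref{cone}(c) on the two halves of $[s,t]$, with the functionals $\beta p+\ell\mp mF_\pm(p)$. It shows that this integral is at least $N(F_+(p)+F_-(p))-o(1)$. Letting $h\to0$ and then $N\to\infty$ proves \eqref{zero}.

Define $\theta$ and $\mu$ by
\[
\theta p+\mu=-F_+(p)=F_-(p),\qquad p\in\{p_+,p_-\}.
\]
Then $|\theta|\le K$, since $F_+$ is $K$-Lipschitz. Let $k\ne0$, and let $\z\in\M^+\cup\M^-$ have $m=-k$. Inequality \eqref{jensen} at $(x-\theta k,x_1+k)$ and \eqref{env} give
\[
\Delta_k(x,x_1)\le8\eps+\hat g(x-\theta k+\beta,x_1)-\hat g(x,x_1)+\ell-\mu k .
\]
As $x\to\pm\infty$, the right-hand side tends to $8\eps+\beta p_\pm+\ell-k(\theta p_\pm+\mu)$. The infimum of $\beta p_\pm+\ell$ over these $\z$ is $k(\theta p_\pm+\mu)$. Consequently,
\begin{equation}\label{inf}
\limsup_{|x|\to\infty}\Delta_k(x,x_1)\le8\eps\quad\text{for all }x_1,k.
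\end{equation}

\medskip
\emph{Step 5. The case $p_+<p_-$: estimate for all $x$.}

Fix $A=(x,x_1)$, $k$ and $\alpha>0$. By \eqref{inf}, there is $\rho>0$ with $\Delta_k(x\pm\rho,x_1)\le8\eps+\alpha$. By \eqref{zero} and concavity, $F_++F_-\ge0$ on $[p_+,p_-]$. So Lemma \ref{escape} applies at the midpoint $p_0$ of this interval.

Take the inputs of that lemma and the control of \eqref{super} for $A$. Let $\tau$ be the first time at which $|\zeta_1|=\rho$, capped at $t$. Since $|\zeta(\tau)|\le\rho+1$, inequality \eqref{super} bounds $\E[p_0\zeta_1(\tau)+\Gamma(\tau)]$ from above, for small $h$, by a constant independent of $\nu$. Hence \eqref{esc} gives $\PP(\tau=t)\le C\nu$.

Now use \eqref{sub} at $A+(-\theta k,k)$, with the same input, control and stopping time, and subtract \eqref{super} at $A$. The term $\Gamma(\tau)$ cancels, leaving
\[
\Delta_k(A)\le\E\Delta_k(A+\zeta(\tau))+8\eps+o(1).
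\]
The function $\Delta_k$ is bounded and Lipschitz, and $|\zeta_2|\le\nu$. So the expectation is at most $8\eps+\alpha+C\nu$. Let $h\to0$, then $\nu\to0$, then $\alpha\to0$. This proves \eqref{goal}.

\medskip
\emph{Step 6. Construction of $R_t$.}

Dividing \eqref{goal} by $k$ and letting $k\to\infty$ shows that $\mu$ is bounded uniformly in $t$. By Lemma \ref{dpp}(c), we may let $t\downarrow0$ along a sequence on which $(\theta,\mu)$ converges. So \eqref{goal} holds for $t=0$ too.

For $r\in\R$, let $w(r)$ be the average of the supremum and the infimum of the function $k\mapsto g(r-\theta k,k)-\mu k$. By \eqref{goal}, this function has oscillation at most $16\eps$. Thus $w$ is finite and Lipschitz, and
\[
|g(x,x_1)-w(x+\theta x_1)-\mu x_1|\le8\eps .
\]
This is the first assertion. The second follows from \eqref{fibre}.
\end{proof}

Let $\dist$ denote the distance in the supremum norm on $\R^2$, which may be infinite.

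\begin{corollary}\label{cor}
Fix $K\ge0$ and a Lipschitz terminal cost $\phi$. Let $\eps_*(\phi)$ be the infimum of $\eps$ over all scalar problems with this terminal cost that satisfy {\bf (H)} and whose drift is $Ke^{-\lambda\delta}$-Lipschitz in $x_2$. Then
\[
\tfrac18\dist(\phi,\mathcal R_K)\le\eps_*(\phi)\le\dist(\phi,\mathcal R_K).
\]
One of these problems has $\eps=0$ if and only if $\phi\in\mathcal R_K$. If $\phi$ is convex or concave and $\phi\notin\mathcal R_K$, then all of them have $\eps=\infty$.
\end{corollary}

\begin{proof}
Since $V(T,\varphi_A)=-\phi(A)$, Theorem \ref{main} gives the lower bound and the necessity of $\phi\in\mathcal R_K$.

Conversely, let $R=w(x+\theta x_1)+\mu x_1\in\mathcal R_K$. Write $\xi=x-\lambda x_1-e^{-\lambda\delta}x_2$, and take $b=-\theta\xi$, $\sigma=0$, $f=-\mu\xi$. Then $X+\theta X_1$ is constant and $\int_s^Tf\,dr=-\mu(X_1(T)-X_1(s))$. Hence
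\[
-V(s,\varphi)=R(\Pi\varphi)+(\phi-R)(\X(T)),
\]
so $\eps\le\sup|\phi-R|$. This proves the upper bound and the sufficiency.

Finally, if $\eps<\infty$, there are $|\theta|\le K$ and $\mu$ such that $\phi-\mu x_1$ is bounded on each line of direction $(-\theta,1)$. A bounded convex or concave function on a line is constant. So a convex or concave $\phi$ must then belong to $\mathcal R_K$.
\end{proof}

\begin{remark}
The construction above shows that the bound $|\theta|\le K$ is attained. If the drift does not contain $x_2$, then $K=0$, and an exactly reduced value function equals $w(t,x)+\mu(t)x_1$, however $\sigma$ and $f$ depend on $x_2$. Also, let $\phi=\phi_0(x)+\phi_1(x_1)$, where $\phi_0,\phi_1$ are concave and Lipschitz and $\phi_1$ is not affine. Then $\eps=\infty$ for all coefficients satisfying {\bf (H)}.
\end{remark}

\section{Consequences for the Adjoint Variables}

In this section $d=1$. Let $u^*$ be optimal for $(s,\varphi)$, with trajectory $(X^*,Y^*,Z^*)$. As in \cite{SXZ15,MS19}, put
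\[
H=p_1b+p_2(x-\lambda x_1-e^{-\lambda\delta}x_2)+q_1\sigma-\gamma f .
\]
A star denotes evaluation along the optimal trajectory. The adjoint equations are
\begin{equation}\label{adjeq}
\left\{\begin{aligned}
d\gamma&=\gamma f_y^*\,dr+\gamma f_z^*\,dW,&\gamma(s)&=1,\\
-dp_1&=H^*_x\,dr-q_1dW,&p_1(T)&=-\gamma(T)\phi^*_x,\\
-dp_2&=H^*_{x_1}dr-q_2dW,&p_2(T)&=-\gamma(T)\phi^*_{x_1},\\
-dp_3&=H^*_{x_2}dr,&p_3(T)&=0 .
\end{aligned}\right.
\end{equation}
The first three equations do not involve $p_3$. Their solution is unique and has moments of all orders, and $\gamma>0$. We write $D^{1,+}$ and $D^{1,-}$ for the Fr\'echet super- and subdifferentials in the indicated variables.

\begin{theorem}\label{adj}
Let {\bf (H)} hold, let $b,\sigma,f,\phi$ be $C^1$ in $(x,x_1,x_2,y,z)$, and let $\eps=0$. Then $p_3\equiv0$ along every optimal control. Let $\theta,\mu$ be as in \eqref{ridge}. For each $t\in[s,T]$, almost surely,
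\begin{gather}
\gamma(t)^{-1}(p_1(t),p_2(t))\in D^{1,+}_{x,x_1}V(t,\X^*(t)),\label{joint}\\
p_2(t)=\theta(t)p_1(t)+\mu(t)\gamma(t).\label{p2}
\end{gather}
In particular,
\[
D^{1,-}_{x_1}V(t,\X^*(t))\subseteq\{p_2(t)/\gamma(t)\}\subseteq D^{1,+}_{x_1}V(t,\X^*(t)).
\]
\end{theorem}

\begin{proof}
\emph{Step 1. Variation of the history.}

Fix $t\in[s,T]$ and $\psi\in\mathcal C$. Restart \eqref{sys} at time $t$ from $X_t^*+\alpha\psi$ with the control $u^*$, and let $j(\alpha)$ be the resulting value of $-Y(t)$. Conditionally on $\mathcal F^s_t$, this is the cost of a fixed control. So, almost surely, $j$ is differentiable at $0$ and
\begin{equation}\label{touch}
j(\alpha)\ge V(t,\X^*(t)+\alpha\Pi\psi),\qquad j(0)=V(t,\X^*(t)).
\end{equation}
The equality follows from optimality, Lemma \ref{dpp}(b) and strict comparison for BSDEs.

We have $j'(0)=-\hat Y(t)$, where $(\hat X,\hat Y,\hat Z)$ solves the linearization of \eqref{sys} with $\hat X_t=\psi$. By It\^o's formula and \eqref{adjeq}, the process $p_1\hat X+p_2\hat X_1+\gamma\hat Y$ has drift $H^*_{x_2}\hat X_2$ and vanishes at $T$. Therefore
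\begin{equation}\label{dual}
\gamma(t)j'(0)=(p_1(t),p_2(t))\cdot\Pi\psi+\E\Big[\int_t^TH^*_{x_2}(r)\hat X(r-\delta)dr\,\Big|\,\mathcal F^s_t\Big].
\end{equation}

\emph{Step 2. Vanishing of $p_3$.}

Choose $\psi$ with $\Pi\psi=0$ and $\psi=1$ on $[-\delta,-\delta/2]$. By \eqref{touch}, $j'(0)=0$. Suppose that $H^*_{x_2}=0$ a.e.\ on $[T',T]\times\Omega$, which is trivially true for $T'=T$. Put $T''=\max\{s,T'-\delta/2\}$. For $t\in[T'',T']$, identity \eqref{dual} becomes
\[
\E\Big[\int_t^{T'}H^*_{x_2}dr\,\Big|\,\mathcal F_t^s\Big]=0 .
\]
So $\int_{T''}^tH^*_{x_2}dr$ is a continuous martingale of finite variation on $[T'',T']$, and it vanishes. After finitely many such steps, $H^*_{x_2}=0$ a.e.\ on $[s,T]\times\Omega$. Thus $p_3\equiv0$.

\medskip
\emph{Step 3. The inclusions.}

Take $\psi=\varphi_A$ with $A\in\mathbf Q^2$. By \eqref{touch}, \eqref{dual} and Step 2, almost surely, for all these $A$,
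\[
\limsup_{\alpha\downarrow0}\frac{V(t,\X^*(t)+\alpha A)-V(t,\X^*(t))}{\alpha}\le\gamma(t)^{-1}(p_1(t),p_2(t))\cdot A .
\]
Since $V(t,\cdot)$ is Lipschitz on $\R^2$, this implies \eqref{joint}. By \eqref{ridge}, $V(t,\cdot)$ is affine with slope $\mu(t)$ in the direction $(-\theta(t),1)$, which gives \eqref{p2}. Restricting \eqref{joint} to the variable $x_1$ gives $p_2/\gamma\in D^{1,+}_{x_1}V$. Finally, a subgradient and a supergradient at the same point must coincide.
\end{proof}

\section{Examples}

We show that Theorem \ref{main} needs both the scalar state and the global Lipschitz condition. The problem of Section 3 makes sense without change for $X\in\R^n$, in which case $\Pi\varphi\in\R^{2n}$.

\begin{theorem}\label{ex}
For every $n\ge2$ there is a problem with state in $\R^n$, $d=n$ and $U$ the closed unit ball, with the following properties.
\begin{enumerate}
\item[(a)] The data are autonomous and smooth, satisfy {\bf (H)}, and have bounded derivatives of every positive order in $(x,x_1,x_2)$. Moreover, $\sigma\sigma^\top\ge2I$.
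\item[(b)] Optimal controls exist, and $V(t,\varphi)=-\phi(\Pi\varphi)$. In particular, $\eps=0$.
\item[(c)] The Hessian of $\phi$ is positive definite everywhere on $\R^{2n}$, and $\sup|\phi-R|=\infty$ for every function $R$ that is affine on some line. This includes every $R=w(x+\Theta x_1)+\mu\cdot x_1$ with $\Theta\in\R^{n\times n}$ and $\mu\in\R^n$.
\end{enumerate}
\end{theorem}

\begin{proof}
The traceless symmetric $n\times n$ matrices form a space of dimension $n(n+1)/2-1$, which is at least $n$ when $n\ge2$. Choose linearly independent elements $E_1,\dots,E_n$, scaled so that $E(\xi)=\sum_i\xi_iE_i$ has operator norm at most $|\xi|$. With $\xi=x-\lambda x_1-e^{-\lambda\delta}x_2$, put
\[
\rho=2\sqrt{1+|\xi|^2},\qquad a=\rho I-E(\xi)\ge I .
\]
Define
\begin{gather*}
b=2au,\qquad\sigma=(2a)^{1/2},\qquad f=-u^\top au-\rho,\\
\phi(x,x_1)=\log\int_{S^{n-1}}\exp\big(e\cdot x+e^\top E(x_1)e\big)\,de .
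\end{gather*}
We have $\sigma=\sqrt{2\rho}\,(I-E(\xi/\rho))^{1/2}$ and $|\xi/\rho|\le1/2$. So the derivatives of order $j\ge1$ of $a$ and $\sigma$ are $O(\rho^{1-j})$ and $O(\rho^{1/2-j})$, respectively. The derivatives of $\phi$ are cumulants of bounded random variables. This proves (a).

For (b) we use the classical logarithmic transformation \cite[Chapter VI]{FS06}. Let $\langle\cdot\rangle$ be the average over $S^{n-1}$ with weight proportional to the integrand in $\phi$. Then
\[
\phi_x=\langle e\rangle\in U,\qquad \phi_{xx}=\langle ee^\top\rangle-\phi_x\phi_x^\top,\qquad \xi\cdot\phi_{x_1}=\langle e^\top E(\xi)e\rangle .
\]
Since $e^\top(a+E(\xi))e=\rho$ on the sphere,
\[
\operatorname{tr}(a\phi_{xx})+\xi\cdot\phi_{x_1}+b\cdot\phi_x+f=-(u-\phi_x)^\top a\,(u-\phi_x).
\]
It\^o's formula now gives
\[
J(s,\varphi;u)=-\phi(\Pi\varphi)+\E\int_s^T(u-\phi_x)^\top a\,(u-\phi_x)\,dr .
\]
The feedback $u=\phi_x(X,X_1)$ takes values in $U$. The closed-loop equation has locally Lipschitz coefficients of linear growth, so it has a strong solution. This proves (b).

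For $A'=(x',x_1')\ne0$, consider the function $\chi(e)=e\cdot x'+e^\top E(x_1')e$ on the sphere. It is not constant. Otherwise its odd part would give $x'=0$, and the traceless matrix $E(x_1')$ would be a multiple of $I$, forcing $x_1'=0$. The second derivative of $\phi$ in the direction $A'$ is $\langle\chi^2\rangle-\langle\chi\rangle^2>0$. Moreover, for every $A\in\R^{2n}$,
\[
\frac{\phi(A+rA')+\phi(A-rA')}{r}\longrightarrow\max\chi-\min\chi>0\quad\text{as }r\to\infty .
\]
So on every line, $\phi$ is at infinite distance from each affine function. This proves (c).
\end{proof}

\begin{remark}
The pointwise delay enters the diffusion in this example, so it lies outside the classes of \cite{LR03,BR05,SXZ15}. The reduction rests on the second order identities
$\partial\phi/\partial(x_1)_i=\operatorname{tr}[E_i(\phi_{xx}+\phi_x\phi_x^\top)]$,
which take the place of the first order equations in those works.
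\end{remark}

\begin{remark}\label{local}
In the scalar case, global Lipschitz continuity cannot be replaced by smoothness and linear growth. Take $\phi=\sin x_1$, $b=\sigma=0$ and $f=-(x-\lambda x_1-e^{-\lambda\delta}x_2)\cos x_1$. Then $d\sin X_1=-f\,dr$, so $V=-\sin x_1$ and $\eps=0$. Yet $\dist(\phi,\mathcal R_K)=1$ for every $K$. By Corollary \ref{cor}, the same terminal cost gives $\eps\ge1/8$ for all coefficients satisfying {\bf (H)}.
\end{remark}

\section{Concluding Remarks}

For a scalar state and globally Lipschitz data, no function of $(t,x,x_1)$ approximates the value function more than ten times better, in the uniform norm, than a time-dependent ridge function does. Under the hypotheses of \cite{MS19}, the relation between the adjoint variables and the value function therefore concerns only value functions of the form \eqref{ridge}. For these it holds jointly in $(x,x_1)$, with no assumption on $p_3$. From dimension two on, a delayed diffusion permits exact reductions that use all $2n$ variables.

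We do not claim that the constants $8$ and $10$ are optimal. The error $\eps$ is a supremum over all continuous histories, and the proof uses histories of large amplitude. It remains to find the corresponding lower bound over a bounded set of histories.

\end{document}
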